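# Model Selection in Linear Bandits with Adaptive Action Sets: The Price of an Unknown Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic linear bandits whose parameter is supported on the first $d_*$ coordinates, with $d_*$ unknown, and whose action sets may depend on the past. An oracle that knows $d_*$ has regret $\tilde O(d_*\sqrt T)$, while the best known model selection guarantee is $\tilde O(d_*^2\sqrt T)$. We prove that the extra factor is necessary: regret $\tilde O(\sqrt T)$ in dimension one forces regret $\tilde\Omega(d^2\sqrt T)$ in dimension $d$. The oracle rate is unattainable even with two actions per round. We then determine how this price depends on the adaptivity of the environment. If the environment reads the past rewards in $B\le d$ announced batches, the optimal regret under the same constraint is $\tilde\Theta(\sqrt{BdT})$ with two actions and $\tilde\Theta(d^{3/2}\sqrt{BT})$ with unrestricted action sets. More generally, for $T\ge d^4$ we obtain the whole Pareto frontier in both cases, up to logarithmic factors. One algorithm attains it without knowing $B$.

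## 1 INTRODUCTION

We study *model selection* for linear bandits. The learner is given nested linear classes, and wants regret that scales with the dimension $d_*$ of the smallest class containing the reward function. We work in the standard model of [1], where the set of available actions may be any function of the history. This generality matters in applications. In a recommendation system, for instance, the candidate items are often produced by a module that is retrained on past feedback.

When $d_*$ is known, the optimal regret over $T$ rounds is $\tilde\Theta(d_*\sqrt T)$ for unrestricted action sets [1,18] and $\tilde\Theta(\sqrt{d_*T})$ for a constant number of actions [6,12]. Neither rate changes when the action sets are chosen adaptively. Whether oracle rates survive when the class is unknown is the central question of bandit model selection [10,11,20].

For adaptive action sets, regret balancing gives $\tilde O(d_*^2\sqrt T)$ [7,21]. The strongest lower bound that we know of for nested linear classes is due to Zhu and Nowak [22]. It says that the worst-case regrets in dimensions $1$ and $d$ have product $\Omega(dT)$, and it uses order $d$ actions. This is compatible with regret $d_*\sqrt T$ for all $d_*$, and it does not apply to two actions. So it was not known, in either regime, whether model selection has a polynomial price.

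### 1.1 Our Contributions

We settle both regimes. We measure adaptivity by the number $B$ of batches in which the environment reads the rewards, so that $B=T$ is the model of [1]. The table shows the optimal regret in dimension $d$ among algorithms with regret $\tilde O(\sqrt T)$ in dimension one. It omits logarithmic factors and assumes $T\ge d^4$.

| Action sets | $d$ known | $d$ unknown, $B\le d$ | $d$ unknown, fully adaptive |
|---|---|---|---|
| Two actions | $\sqrt{dT}$ | $\sqrt{BdT}$ | $d\sqrt T$ |
| Unrestricted | $d\sqrt T$ | $d^{3/2}\sqrt{BT}$ | $d^2\sqrt T$ |

The lower bounds (Theorem 2) use standard Gaussian noise and an environment that does not know the parameter. It keeps the actions orthogonal to the evidence collected so far, so that the learner cannot confirm that evidence.

The upper bounds (Theorem 1) come from an algorithm that we call *Holdout Dimension Doubling* (`HDD`). It tests the current class on rewards that do not influence its actions until the test fires. The test is valid against every environment, and it becomes more powerful as $B$ decreases.

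**Notation.** We write $a\wedge b=\min(a,b)$, and $x^{(j)}$ for the first $j$ coordinates of $x$. The set $\mathbb B_d$ consists of the vectors of Euclidean norm at most one that are supported on the first $d$ coordinates. For matrices, $\|\cdot\|$ is the operator norm, and $\|x\|_V^2=x^\top Vx$. The letters $c,C$ denote positive universal constants whose values may change.

### 1.2 Related Work

**Model Selection by Testing:** Running a small model until a test rejects it is the approach of [5,10,20], under distributional assumptions on the contexts. Foster et al. [10] exploit the fact that a $d$-dimensional signal can be detected at squared strength $\sqrt d$ [4], well before it can be estimated. Ghosh and Ray Chowdhury [13] test a class on adaptively collected data by comparing its squared error with that of a larger class, which cancels the unknown noise variance. Their guarantees assume separated classes. Our test makes a comparison of this kind with damped online forecasts. Shielding a holdout set from an adaptive party is familiar from adaptive data analysis [8].

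**Master Algorithms and Lower Bounds:** Corralling [2] and regret balancing [7,21] combine base learners at a multiplicative cost. Lower bounds on products of regrets go back to Lattimore [16], and we use the same trade-off between a safe action and exploration. Marinov and Zimmert [19] rule out oracle rates for general policy classes measured by log-cardinality. This does not determine the dependence on linear dimension.

**Adaptive Designs:** Lattimore [17] shows that adaptive covariates can make linear estimation harder. For known dimension, Jin [15] studies how the regret under adaptive action sets depends on the number of actions.

## 2 Model Selection against Adaptive Environments

There is an unknown $\theta^*\in\mathbb R^D$. In round $t\le T$, the environment chooses a nonempty finite set $\mathcal A_t\subset\mathbb R^D$ of at most $K$ actions, and a noise law for each of them. We write $K=\infty$ when the size is unrestricted. The learner sees $\mathcal A_t$, plays $x_t\in\mathcal A_t$ and observes
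$$y_t=\langle\theta^*,x_t\rangle+\epsilon_t,$$
where $\epsilon_t$ is a fresh draw from the noise law of $x_t$.

**Assumption 1 (Boundedness and noise).** The parameter and all actions have norm at most one. Every noise law satisfies $\mathbb E e^{\lambda\epsilon}\le e^{\lambda^2/2}$ for all real $\lambda$.

At the start of a round, the environment may take a *look*, which shows it all earlier rewards.

**Assumption 2 ($B$-adaptivity).** The environment takes at most $B-1$ looks. Its decisions, including when to look, may depend on $\theta^*$, its private randomness, all past actions, and the rewards it has been shown.

Looks are *announced* if the learner is told when they occur. With $B=1$, the action sets may still react to past actions. With $B=T$, they are fully adaptive.

**Regret:** The learner is evaluated by
$$\mathcal R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}\langle\theta^*,x\rangle-\langle\theta^*,x_t\rangle\Big).$$

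### 2.1 Model Selection Objective

The nested classes are $\mathbb B_1\subset\dots\subset\mathbb B_D$, and $d_*$ is the smallest $d$ with $\theta^*\in\mathbb B_d$. The learner knows $T$, $D$ and $K$, but not $d_*$.

For a given algorithm, let $\mathfrak R(d)$ be the supremum of $\mathbb E\mathcal R_T$ over $\theta^*\in\mathbb B_d$ and over $B$-adaptive environments with announced looks. This is nondecreasing in $d$. We ask how small $\mathfrak R(d)$ can be when $\mathfrak R(1)$ is held to a budget $\rho$.

### 2.2 Algorithm: Holdout Dimension Doubling (`HDD`)

By padding with zeros, assume that $D$ is a power of two. Let $\mathcal D=\{1,2,4,\dots,D\}$ and $L=C_0\log(2TD)$, where $C_0$ is a large universal constant. The algorithm runs in stages indexed by $d\in\mathcal D$.

*The Base Algorithm.* In stage $d$, a private fair coin labels each round *fit* or *holdout*. We run Online Newton Step (ONS) [14] over $\mathbb B_d$ on the losses $(y_t-\langle v,x_t\rangle)^2$ of the fit rounds, tuned for residuals of size at most $2+\sqrt L$. Let $v_t$ be its current iterate.

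The action is drawn from a distribution $p_t$ on $\mathcal A_t$ that maximizes
$$\mathbb E_{x\sim p}\langle v_t,x\rangle+\sum_{j\in\mathcal D}\frac{\eta_d}{K\wedge j}\log\det\Sigma_j(p),\tag{1}$$
where
$$\Sigma_j(p)=\frac IT+\mathbb E_{x\sim p}\,x^{(j)}x^{(j)\top},\qquad \eta_d=\max\Big\{\frac\rho T,\ \sqrt{\frac{(K\wedge d)\,d}{T}}\Big\}.$$
This is the log-determinant exploration rule of [9], with one barrier for each candidate dimension.

*Our Approach.* Fix $j\in\mathcal D$ and a family $\mathcal I$ of disjoint time intervals in the current stage. We define a matrix $A=A^{j,\mathcal I}$ indexed by the holdout rounds in these intervals. Write $u\prec s$ if $u<s$ are holdout rounds of the same interval, and set
$$V_s=I+\sum_{u\prec s}x_u^{(j)}x_u^{(j)\top},\qquad A_{su}=\mathbf 1\{u\prec s\}\;x_s^{(j)\top}V_s^{-1}x_u^{(j)}.$$
Thus $(Ar)_s$ is the $j$-dimensional ridge forecast of $r_s$, restarted in each interval.

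For a candidate $v\in\mathbb B_d$, let $r_s=y_s-\langle v,x_s\rangle$. We say that $v$ *passes* at time $t$ if
$$\langle r,Ar\rangle\le\sqrt{L\,(1+\|Ar\|^2)}\tag{2}$$
for every $j\in\mathcal D$ and each of the following families $\mathcal I$:

- any single interval of the stage up to time $t$;
- the partition of the stage up to time $t$ at the announced looks.

Inequality (2) is equivalent to $\|r\|^2-\|r-\lambda Ar\|^2\le L+\lambda^2$ for all $\lambda\ge0$. In words, no damped forecast from class $j$ noticeably reduces the squared error of $v$.

> **Algorithm 1: Holdout Dimension Doubling (`HDD`)**
>
> **Input:** $T$, $D$, $K$ and a budget $\rho>0$. Set $d=1$. For $t=1,\dots,T$:
>
> 1. Receive $\mathcal A_t$, compute $p_t$ from (1), and play $x_t\sim p_t$.
> 2. Label the round fit or holdout, and observe $y_t$.
> 3. If it is a fit round, update ONS.
> 4. If $d<D$ and no $v\in\mathbb B_d$ passes, double $d$, discard all data and restart ONS.

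### 2.3 Performance Guarantee of `HDD`

Let $\bar d$ be the smallest element of $\mathcal D$ with $\bar d\ge d_*$, so that $\bar d<2d_*$. Define
$$\Gamma=\begin{cases}\sqrt{Bd_*}\wedge d_*&\text{if looks are announced,}\\ (B\sqrt{d_*})\wedge d_*&\text{otherwise.}\end{cases}$$

**Lemma 1 (Model selection of `HDD`).** Under Assumptions 1 and 2, the following holds with probability at least $1-1/T$. The algorithm never goes beyond stage $\bar d$, and every stage $d\le\bar d$ satisfies
$$\sum_{\text{fit rounds }t\text{ of stage }d}\langle\theta^*-v_t,x_t\rangle^2\le CL^2(d+\Gamma).$$

**Theorem 1 (Cumulative regret of `HDD`).** Let $\kappa=K\wedge d_*$. Under Assumptions 1 and 2,
$$\mathbb E\mathcal R_T\le CL^3\Big(\rho+\sqrt{\kappa d_*T}+\frac{\kappa\,\Gamma\,T}{\rho}\Big).$$

*Remark 1 (Cost of model selection).* The last term is the regret incurred while a class that is too small goes undetected. It is the only term affected by $B$. The ambient dimension enters only through $L$.

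*Remark 2 (What the learner must know).* `HDD` does not use $B$. Announcements are unnecessary in the fully adaptive model, where $\Gamma\le d_*$. They are also unnecessary, up to logarithmic factors, when $B$ is polylogarithmic.

## 3 Limits of Model Selection against Adaptive Environments

### 3.1 Construction: The Orthogonalizing Environment

Let $5\le d\le D$ and $K\ge2$. Set
$$n=d-1,\qquad k=\lfloor\log_2K\rfloor\wedge\lfloor n/4\rfloor,\qquad b=B\wedge\lfloor n/2\rfloor.$$
The construction has a scale $\Delta>0$ and an integer $\ell\ge1$. The noise is $N(0,1)$ and the parameter is
$$\theta^*=g\,e_1+\vartheta,\qquad g=\Delta\sqrt k/4,\qquad \vartheta\in W_1:=\operatorname{span}(e_2,\dots,e_d).$$
We call $e_1$ the *safe* action, and unit vectors in $W_1$ *risky* actions.

The environment follows a schedule of $b$ *phases*, each made of $\ell$ *sweeps*. Phase $i$ has an active subspace $W_i$. During a sweep, let $W'$ be the part of $W_i$ orthogonal to the risky actions already played in that sweep. In each round the environment tosses a fair sign $\xi_t$ and proceeds as follows.

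- **Free round** ($\dim W'\ge k$). Choose orthonormal $w_1,\dots,w_k\in W'$ by a fixed rule. Offer $e_1$ and the $2^{k-1}$ vectors $k^{-1/2}(\xi_tw_1\pm w_2\pm\dots\pm w_k)$.
- **Forced round** ($0<\dim W'<k$). Offer a single unit vector of $W'$.

A sweep ends when $W'=\{0\}$. Its risky actions then form an orthonormal basis of $W_i$.

After phase $i<b$, the environment takes an announced look. It computes $S_i=\sum y_tx_t$ over the risky plays of that phase, and sets
$$W_{i+1}=W_i\cap S_i^\perp .$$
After phase $b$, it offers only $e_1$. This rule is $B$-adaptive, offers at most $2^{k-1}+1\le K$ actions, and does not depend on $\theta^*$.

### 3.2 Regret Lower Bound

Fix any algorithm. Let $P_0$ be the law of the transcript (signs, action sets, actions and rewards) when $\vartheta=0$. Let $\bar P$ be its law when $\vartheta\sim N(0,\Delta^2I_n)$.

**Lemma 2 (Indistinguishability).** $\mathrm{KL}(P_0\,\|\,\bar P)\le b\,n\,\ell^2\Delta^4$.

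**Theorem 2 (Price of model selection).** Let $5\le d\le D$, $K\ge2$ and $\underline\kappa=(\log_2K)\wedge d$. Every algorithm with $\mathfrak R(1)\le\rho$ satisfies
$$\mathfrak R(d)\ge c\,T\min\Big\{\frac{\underline\kappa\sqrt{(B\wedge d)\,d}}{\rho},\ \sqrt{\frac{\underline\kappa}{d}}\Big\}.$$

**Corollary 1 (Pareto frontier).** Let $K=2$ and $\kappa_d=1$, or let $K=\infty$ and $\kappa_d=d$. Define
$$F_\rho(d)=\rho+\sqrt{\kappa_d\,d\,T}+\frac{\kappa_d\sqrt{(B\wedge d)\,d}\;T}{\rho}.$$

1. For every $\rho\ge\sqrt T$, `HDD` has $\mathfrak R(d)\le CL^3F_\rho(d)$ for all $d$ simultaneously. Here $F_\rho(1)\le3\rho$.
2. For any algorithm, $\rho:=\mathfrak R(1)$ is at least $c\sqrt T$, and $\mathfrak R(d)\ge cF_\rho(d)$ for all $d\le D\wedge T^{1/4}$.

*Remark 3 (Optimality of regret balancing).* Take $B=T$ and $\rho=\tilde O(\sqrt T)$. For $K=\infty$, we get $\mathfrak R(d)=\tilde\Omega(d^2\sqrt T)$, which matches [7,21]. For $K=2$, the instance $\vartheta=0$ is a two-armed bandit whose means ignore the contexts. Hence simultaneous optimality for multi-armed and linear contextual bandits, studied in [5,20] under distributional assumptions, is impossible for arbitrary adaptive contexts.

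*Remark 4 (Ratio to the oracle).* Let $T\ge D^4$. By Corollary 1, the smallest achievable value of $\max_{d\le D}\mathfrak R(d)/\sqrt{\kappa_ddT}$ is $\big(\kappa_D(B\wedge D)\big)^{1/4}$, up to logarithmic factors. Under full adaptivity, this is $D^{1/4}$ for two actions and $D^{1/2}$ for unrestricted action sets.

## 4 Conclusion

With two actions or unrestricted action sets, adaptivity does not change the optimal regret when the dimension is known. We have shown that it has a polynomial price when the dimension is unknown, and determined that price up to logarithmic factors.

Several questions remain. For intermediate $K$, our bounds differ through $K\wedge d$ versus $(\log K)\wedge d$. For unannounced looks and $1\ll B\ll d$, they differ through the two values of $\Gamma$. The lower bound uses action sets that change over time, so it does not cover a fixed action set. Finally, we make no claim that Step 4 of `HDD` is computationally efficient.

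---

# Supplementary Material

## A Proof for the Upper Bound

### A.1 Ridge Forecasts

**Lemma 3.** Let $A=A^{j,\mathcal I}$, where $\mathcal I$ has $b$ intervals.

1. $\|A\|\le3$.
2. If $\mu_s=\langle w,x_s^{(j)}\rangle$ with $\|w\|\le2$, then $\langle\mu,A\mu\rangle\ge\frac12\|\mu\|^2-4b$.
3. For every vector $r$, $\ \|Ar\|^2\le8\langle r,Ar\rangle+12\,bjL\,\|r\|_\infty^2$.

*Proof.* Let $h_s=\|x_s^{(j)}\|^2_{V_s^{-1}}\le1$. On each interval we have the recursive least squares identity (cf. [3])
$$\sum_s\frac{(r_s-(Ar)_s)^2}{1+h_s}=\min_w\Big\{\|w\|^2+\sum_s\big(r_s-\langle w,x_s^{(j)}\rangle\big)^2\Big\}.\tag{3}$$
Indeed, before round $s$ the objective equals its minimum plus $\|w-\hat w\|_{V_s}^2$, where $\langle\hat w,x_s^{(j)}\rangle=(Ar)_s$. Adding round $s$ therefore raises the minimum by the $s$-th term on the left.

Taking $w=0$ in (3) gives $\|r-Ar\|^2\le2\|r\|^2$, which proves part 1.

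Taking $r=\mu$ and the given $w$ yields $\|\mu-A\mu\|^2\le8b$. Part 2 follows from $\langle\mu,A\mu\rangle\ge\frac12\|\mu\|^2-\frac12\|\mu-A\mu\|^2$.

For part 3, use (3) with $w=0$, the inequality $(p-q)^2\le3p^2+\frac32q^2$, and $\frac{h_s}{1+h_s}\le h_s\wedge\frac12$:
$$\|r-Ar\|^2\le\|r\|^2+\sum_s\frac{h_s}{1+h_s}(r_s-(Ar)_s)^2\le\|r\|^2+3\|r\|_\infty^2\sum_sh_s+\tfrac34\|Ar\|^2 .$$
On each interval, $\sum_sh_s\le2\sum_s\log(1+h_s)\le2j\log(1+T)\le jL$, since $\prod_s(1+h_s)$ is the determinant of the final regularized Gram matrix. Expanding the left side and rearranging completes the proof. ∎

### A.2 Concentration of the Test Statistics

We use Theorem 1 of [1] in dimension one. Let $Z_s$ be adapted and conditionally 1-sub-Gaussian, let $a_s$ be predictable, and put $Q_t=\sum_{s\le t}a_s^2$. Then, with probability at least $1-\delta$, for all $t$,
$$\Big(\sum_{s\le t}a_sZ_s\Big)^2\le(1+Q_t)\log\frac{1+Q_t}{\delta^2}.$$
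Hence for $q\ge1$, with probability at least $1-e^{-qL/4}$,
$$\Big|\sum_{s\le t}a_sZ_s\Big|\le\sqrt{qL(1+Q_t)}\quad\text{for all }t\text{ with }1+Q_t\le e^{L/2}.\tag{4}$$

Fix a stage $d\le\bar d$, a time $t$ in it, and $v\in\mathbb B_d$. Put
$$\mu_s=\langle\theta^*-v,x_s\rangle,\qquad\zeta_s=\langle\theta^*-v_s,x_s\rangle,$$
so that $r=\mu+\epsilon$. Unmarked norms and inner products run over the holdout rounds of the stage up to $t$, restricted to $\mathcal I$ when $A$ is involved. The subscript "fit" indicates the fit rounds instead. Let $\mathcal S$ be the family whose only interval is the stage up to $t$. Let $\mathcal P$ be the partition of that interval at all looks, whether announced or not.

**Lemma 4.** With probability at least $1-1/T$, we have $\max_s|\epsilon_s|\le\sqrt L$, and the following hold for all such $d$, $t$ and $v$.

- **(a)** $|\langle\epsilon,A\epsilon\rangle|\le\sqrt{L(1+\|A\epsilon\|^2)}$ for every $j\in\mathcal D$, when $\mathcal I$ is $\mathcal P$ or any tested family.
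- **(b)** $|\langle\epsilon,A\mu\rangle|\le C\sqrt{dL}\,(1+\|\mu\|)$ for $j=\bar d$ and $\mathcal I\in\{\mathcal S,\mathcal P\}$.
- **(c)** $|\langle\mu,A\epsilon\rangle|\le C\sqrt{dL}\,(1+\|\mu\|)$ for $j=\bar d$ and $\mathcal I=\mathcal P$.
- **(d)** $\|\mu\|_{\rm fit}^2\le C(\|\mu\|^2+dL)$.
- **(e)** $|\langle\epsilon,\mu\rangle_{\rm fit}|\le C\sqrt{dL}\,(1+\|\mu\|_{\rm fit})$ and $|\langle\epsilon,\zeta\rangle_{\rm fit}|\le\sqrt L\,(1+\|\zeta\|_{\rm fit})$.

*Proof.* The bound on the noise fails with probability at most $2Te^{-L/2}$. When it holds, every $Q_t$ below is at most $CTL$, so the side condition in (4) is met.

We first take $v$ in a $(1/T)$-net of $\mathbb B_d$ of size at most $(3T)^d$. We apply (4) with $q=d$ to sums that involve $v$, and with $q=1$ to the others.

*Parts (a), (b) and (e).* The coefficients $(A\epsilon)_s$, $(A\mu)_s$, $\mu_s$ and $\zeta_s$, and the label of round $s$, are determined before $\epsilon_s$ is drawn. So (4) applies in the natural filtration of the interaction. For (b), we also use $\|A\mu\|\le3\|\mu\|$.

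*Part (d).* Let $Z_s=\pm1$ be the coin of round $s$, and let $a_s=\mu_s^2\le4$. Then (4) gives
$$\|\mu\|_{\rm fit}^2-\|\mu\|^2\le\sqrt{dL\big(1+4\|\mu\|_{\rm fit}^2+4\|\mu\|^2\big)},$$
which implies (d).

*Part (c).* The coefficient of $\epsilon_s$ is now $(A^\top\mu)_s$, which depends on actions after round $s$. This is the only step that uses the holdout split and the restriction on what the environment sees.

Generate the noise from independent uniform variables $U_s^{\rm fit}$ and $U_s^{\rm ho}$. In round $s$, apply the quantile function of the chosen noise law to the variable that matches the label. Let $\mathcal G_s$ be generated by all private randomness of both parties, all the variables $U^{\rm fit}$, and $U_1^{\rm ho},\dots,U_s^{\rm ho}$.

Fix $d$ and $t$, and consider the modified run in which stage $d$, once started, never ends. It agrees with the real run throughout the real stage $d$. In the modified run, the learner's actions do not use the holdout rewards of stage $d$. The environment does not see $y_s,y_{s+1},\dots$ before its first look after round $s$.

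Suppose round $s$ belongs to stage $d$, which is an event in $\mathcal G_{s-1}$. By induction over rounds, the action sets, noise laws, actions and fit rewards from round $s$ until that next look are determined by $\mathcal G_{s-1}$. So is the time of that look.

The coefficient $(A^\top\mu)_s$ involves only actions and labels in the interval of $\mathcal P$ that contains $s$. It is therefore $\mathcal G_{s-1}$-measurable. On holdout rounds, $\epsilon_s$ is 1-sub-Gaussian given $\mathcal G_{s-1}$. Now (4) and $\|A^\top\mu\|\le3\|\mu\|$ give (c).

*Union bound.* Sum the failure probabilities over stages, values of $j$, interval endpoints and, where relevant, net points. The total is at most $1/T$ for large $C_0$.

Finally, replacing an arbitrary $v$ by its nearest net point changes $\mu$ by at most $T^{-1/2}$ in either norm. Since $\|A\|\le3$ and the noise vector has norm at most $\sqrt{TL}$, the inner products above change by at most $3\sqrt L$. The claims thus extend to all $v$ after enlarging $C$. ∎

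### A.3 Proof of Lemma 1

We work on the event of Lemma 4.

**The realizable class.** In stage $\bar d$, the candidate $v=\theta^*$ has $r=\epsilon$. It passes at all times by Lemma 4(a), so this stage never ends.

**Error of a passing candidate.** Let $d\le\bar d$, and suppose that $v\in\mathbb B_d$ passes at time $t$. Write $m=\|\mu\|$. Take $j=\bar d$ and $\mathcal I\in\{\mathcal S,\mathcal P\}$, and let $b$ be the number of intervals of $\mathcal I$. Lemma 3(3) and Lemma 4(a) give
$$\|A\epsilon\|\le CL\sqrt{b\bar d}.\tag{5}$$

Because $v$ passes,
$$\langle r,Ar\rangle\le\sqrt{\beta L\,(b+\|Ar\|^2)}.\tag{6}$$
Here we may take $\beta=1$ if $\mathcal I$ is itself tested. We may always take $\beta=b$, by summing the single-interval tests and applying Cauchy–Schwarz.

The vector $\theta^*-v$ has norm at most two and is supported on the first $\bar d$ coordinates, so Lemma 3(2) applies to $\mu$. Write
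$$\langle\mu,A\mu\rangle=\langle r,Ar\rangle-\langle\epsilon,A\epsilon\rangle-\langle\epsilon,A\mu\rangle-\langle\mu,A\epsilon\rangle .$$
Using (5), (6), Lemma 4(a,b) and $\|Ar\|\le3m+\|A\epsilon\|$, we obtain
$$\frac{m^2}2\le4b+C\sqrt{\beta L}\,\big(m+L\sqrt{b\bar d}\big)+C\sqrt{dL}\,(1+m)+|\langle\mu,A\epsilon\rangle|.\tag{7}$$

We apply (7) to both families.

- For $\mathcal I=\mathcal S$, we have $b=\beta=1$. By (5), the last term is at most $CLm\sqrt{\bar d}$. Hence $m^2\le CL^2\bar d$.
- For $\mathcal I=\mathcal P$, we have $b\le B$, and Lemma 4(c) bounds the last term. Hence $m^2\le CL^2\big(d+b+\sqrt{\beta b\bar d}\big)$. Here $\beta=1$ if looks are announced, and $\beta\le B$ otherwise.

If $B>\bar d$, use the first bound. If $B\le\bar d$, then $b\le\sqrt{B\bar d}$, and we use the smaller of the two. In either case,
$$m^2\le CL^2(d+\Gamma).\tag{8}$$

**Error of the ONS iterates.** Consider $\alpha$-exp-concave losses with gradients bounded by $G$ on the $d$-dimensional unit ball. Over at most $T$ rounds, ONS has regret at most $C(\alpha^{-1}+G)\,d\log(2T)$ [14, Theorem 2]. Our losses have $\alpha^{-1}=2(2+\sqrt L)^2$ and $G=2(2+\sqrt L)$. Therefore
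$$\|\zeta+\epsilon\|_{\rm fit}^2\le\|\mu+\epsilon\|_{\rm fit}^2+CdL^2 .$$
Expanding the squares and using Lemma 4(e) gives $\|\zeta\|_{\rm fit}^2\le C(\|\mu\|_{\rm fit}^2+dL^2)$. By Lemma 4(d) and (8), this is at most $CL^2(d+\Gamma)$.

Apply this bound at the last time in the stage at which some candidate passes. The stage has at most one further round, and only one round in total if there is no such time. That round contributes at most $4$. ∎

### A.4 Regret Bound of `HDD` (Proof of Theorem 1)

Consider a round $t$ in a stage $d\le\bar d$. Write $\eta=\eta_d$, $\Sigma_j=\Sigma_j(p_t)$, $M=|\mathcal D|\le L$ and $\bar\kappa=K\wedge\bar d\le2\kappa$.

The derivative of (1) with respect to $p(x)$ is
$$\phi(x)=\langle v_t,x\rangle+\sum_{j\in\mathcal D}\frac{\eta}{K\wedge j}\|x^{(j)}\|^2_{\Sigma_j^{-1}} .$$
Optimality of $p_t$ gives $\phi(x)\le\mathbb E_{p_t}\phi$ for all $x\in\mathcal A_t$. Moreover, $\mathbb E_{p_t}\|x^{(j)}\|^2_{\Sigma_j^{-1}}$ is at most the rank of $\mathbb E_{p_t}x^{(j)}x^{(j)\top}$, and hence at most $K\wedge j$.

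Let $x^*$ be an optimal action, and let $a=\|x^{*(\bar d)}\|_{\Sigma_{\bar d}^{-1}}$. The preceding facts give
$$\langle v_t,x^*\rangle-\mathbb E_{p_t}\langle v_t,x\rangle\le M\eta-\frac{\eta}{\bar\kappa}a^2 .$$
Define $\omega_t^2=\mathbb E_{p_t}\langle\theta^*-v_t,x\rangle^2+4/T$. Since $\theta^*-v_t$ is supported on the first $\bar d$ coordinates, its $\Sigma_{\bar d}$-norm is at most $\omega_t$. So the conditional expected regret of the round is at most
$$M\eta-\frac\eta{\bar\kappa}a^2+a\,\omega_t+\omega_t\le(M+1)\eta+\frac{\bar\kappa}{2\eta}\,\omega_t^2.\tag{9}$$

Each round is a fit round with probability $\frac12$, independently of its action. Lemma 1, together with the trivial bound $4T$ on its failure event, gives
$$\mathbb E\sum_{t\in\text{stage }d}\omega_t^2\le4+2\,\mathbb E\sum_{\text{fit }t\in\text{stage }d}\zeta_t^2\le CL^2(d+\Gamma).$$
Stages beyond $\bar d$ contribute at most $2T\cdot T^{-1}$ to the expected regret. Summing (9), and using that $\eta_d$ is nondecreasing in $d$,
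$$\mathbb E\mathcal R_T\le2+(M+1)T\eta_{\bar d}+CL^2\sum_{d\in\mathcal D,\ d\le\bar d}\frac{\bar\kappa\,(d+\Gamma)}{\eta_d}.$$

We have $T\eta_{\bar d}\le\rho+\sqrt{\bar\kappa\bar dT}$ and $\bar\kappa\Gamma/\eta_d\le\bar\kappa\Gamma T/\rho$. Since $d/(K\wedge d)$ is nondecreasing,
$$\frac{\bar\kappa d}{\eta_d}\le\bar\kappa\sqrt{\frac{dT}{K\wedge d}}\le\sqrt{\bar\kappa\bar dT}.$$
The sum has at most $L$ terms, and the theorem follows. ∎

## B Proof for the Lower Bound

### B.1 The Posterior on the Offered Subspace

Under the Gaussian prior, the posterior of $\vartheta$ given the transcript is Gaussian. Its precision is $\Lambda=\Delta^{-2}I+\sum x_sx_s^\top$ and its mean is $\Lambda^{-1}\sum y_sx_s$, with both sums over past risky plays. This holds because neither party's rule depends on $\vartheta$.

Consider a free or forced round, and suppose that $J$ sweeps have been completed in total. Each of them adds to $\Lambda$ the orthogonal projection onto a subspace containing $W'$. The risky plays of the current sweep are orthogonal to $W'$. Hence
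$$\Lambda w=\sigma^{-2}w\quad\text{for all }w\in W',\qquad\text{where }\sigma^{-2}=\Delta^{-2}+J .$$

The sums $S_i$ of the earlier phases are also orthogonal to $W'$. Let $S$ be the sum of $y_sx_s$ over the risky plays in the completed sweeps *of the current phase*. Then, for every unit vector $w\in W'$,
$$\langle\vartheta,w\rangle\mid\text{transcript}\ \sim\ N\big(\sigma^2\langle S,w\rangle,\ \sigma^2\big).\tag{10}$$

### B.2 Proof of Lemma 2

The two laws have the same conditional distributions except for the rewards of risky plays. Such a reward is $N(0,1)$ under $P_0$. By (10), it is $N(m_t,1+\sigma^2)$ under $\bar P$, with $m_t=\sigma^2\langle S,x_t\rangle$. The divergence between these is
$$\frac12\Big(\log(1+\sigma^2)+\frac{1+m_t^2}{1+\sigma^2}-1\Big)\le\frac{m_t^2}2+\frac{\sigma^4}4 .$$

During a sweep, $S$ is constant and the risky plays are orthonormal. Bessel's inequality and $\sigma\le\Delta$ give $\sum m_t^2\le\Delta^4\|S\|^2$ over the sweep.

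Under $P_0$, the vector $S$ is a martingale sum of at most $\ell n$ terms $y_sx_s$, each with conditional second moment one. Thus $\mathbb E_0\big[\|S\|^2\,\mathbf 1\{\text{the sweep starts}\}\big]\le\ell n$.

There are $b\ell$ sweeps, each with at most $n$ risky plays. By the chain rule,
$$\mathrm{KL}(P_0\|\bar P)\le b\ell\Big(\frac{\Delta^4\ell n}2+\frac{n\Delta^4}4\Big)\le bn\ell^2\Delta^4.\qquad∎$$

### B.3 Proof of Theorem 2

**Parameters.** Choose
$$\Delta=\min\Big\{\frac{\sqrt{kbn}}{768\,\rho},\ \frac{2^{-16}}{\sqrt n}\Big\},\qquad\ell=\Big\lfloor\frac1{3\Delta^2\sqrt{bn}}\Big\rfloor .$$
The number inside the floor is at least one, so $\ell\ge1/(6\Delta^2\sqrt{bn})$. These choices have three consequences.

- Lemma 2 gives $\mathrm{KL}(P_0\|\bar P)\le1/9$. By Pinsker's inequality, the total variation distance is at most $1/4$.
- We have $b\ell\Delta^2\le1$, so $\sigma^2\ge\Delta^2/2$ in (10).
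- We have $b\ell n/4\ge\sqrt{bn}/(24\Delta^2)\ge8\rho/g$.

We will show that $\mathfrak R(d)\ge gT/128$. This proves the theorem, because $g=\Delta\sqrt k/4$ and because $n$, $k$, $b$ are within constant factors of $d$, $\underline\kappa$, $B\wedge d$. Since $\mathfrak R(d)\ge\mathfrak R(1)$, we may assume that $\mathfrak R(1)\le gT/64$.

**Safe plays are costly under the prior.** In a free round, let $q_t(\xi)$ be the posterior expected regret of the safe action when the sign is $\xi$. The risky actions for the two signs together form a full cube, whose best mean reward is $k^{-1/2}\sum_i|\langle\vartheta,w_i\rangle|$.

A Gaussian variable of variance $\sigma^2$ has expected absolute value at least $\sigma\sqrt{2/\pi}$, whatever its mean. By (10),
$$q_t(+1)+q_t(-1)\ge\sqrt k\,\sigma\sqrt{2/\pi}-g\ge\Delta\sqrt{k/\pi}-g\ge g .$$
Call the sign with the larger $q_t$ *favorable*. In case of a tie, and in rounds that are not free, call $+1$ favorable. The favorable sign is a function of the past transcript.

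Let $Y$ be the number of free rounds in which $\xi_t$ is favorable and the learner plays $e_1$. Regret is nonnegative in every round, so the Bayes regret is at least $\frac g2\,\mathbb E_{\bar P}Y$.

**There are many such rounds.** Let $N$ be the number of risky plays in free rounds. When $\vartheta=0$, the parameter lies in $\mathbb B_1$ and each such play costs $g$. Hence $\mathbb E_0N\le(\rho/g)\wedge(T/64)$. By Markov's inequality, with $P_0$-probability at least $7/8$,
$$N<\frac{8\rho}g\wedge\frac T8\le\frac{b\ell n}4\wedge\frac T8.\tag{11}$$

Since $\dim W_i\ge n/2$, every sweep requires at least $n/4$ risky plays in free rounds, followed by $k-1\le n/4$ forced rounds. So under (11), the schedule is unfinished at time $T$ and there are at most $N$ forced rounds. All but $2N\le T/4$ rounds are then free rounds in which $e_1$ is played.

The number of favorable tosses is $\mathrm{Bin}(T,\frac12)$, which is at least $T/2$ with probability at least $\frac12$. Therefore $P_0(Y\ge T/4)\ge3/8$, and so $\bar P(Y\ge T/4)\ge1/8$. The Bayes regret is at least
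$$\frac g2\cdot\frac T4\cdot\frac18=\frac{gT}{64}.$$

**Restricting to the unit ball.** Both $g$ and $\mathbb E\|\vartheta\|$ are at most $1/4$, and $\mathbb E\|\theta^*\|^2\le1$. Gaussian concentration gives
$$\Pr(\|\theta^*\|>1)\le\Pr(\|\vartheta\|>1/2)\le e^{-1/(32\Delta^2)}.$$
The regret never exceeds $2T\|\theta^*\|$. By Cauchy–Schwarz, parameters outside $\mathbb B_d$ contribute at most
$$2Te^{-1/(64\Delta^2)}\le128\,T\Delta^2\le gT/128$$
to the Bayes regret, where we used $\Delta\le2^{-16}$ and $g\ge\Delta/4$. The remaining parameters contribute at most $\mathfrak R(d)$. Hence $\mathfrak R(d)\ge gT/128$. ∎

### B.4 Proof of Corollary 1

Part 1 is Theorem 1, whose bound is nondecreasing in $d_*$.

For part 2, we use the standard lower bounds for known dimension. For $T\ge d^2$, with unit-norm constraints and action sets fixed in advance, the minimax regret is at least $c\sqrt{dT}$ with two actions [6]. It is at least $cd\sqrt T$ on the vertices of the rescaled hypercube [18, Theorem 24.1]. Thus $\mathfrak R(d)\ge c\sqrt{\kappa_ddT}$, and in particular $\rho\ge c\sqrt T$. Monotonicity gives $\mathfrak R(d)\ge\rho$.

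It remains to obtain the third term of $F_\rho(d)$. For $d\le4$, that term is at most $C\sqrt T$. For $5\le d\le T^{1/4}$, we have
$$\rho\ge cd^2\ge c\,d\sqrt{\kappa_d(B\wedge d)}.$$
So the minimum in Theorem 2 is at least a constant times its first argument. Since $\underline\kappa=\kappa_d$ in both regimes, this gives the third term. ∎
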